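# Retrieving Inhomogeneous Gauss–Markov Random Fields from Subsampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gauss–Markov random fields on a square toroidal lattice, with a known neighborhood and with parameters that vary from site to site. We prove that for every neighborhood of order three or more, and for every sampling lattice however sparse, the distribution of the retained pixels determines a generic field up to rescaling of the discarded pixels, provided the torus is large enough. For orders one and two, the same holds if and only if the sampling lattice meets every diagonal (order one) or every row and column (order two). On large tori, any fixed number of dyadic subsampling steps is therefore generically invertible exactly when the order is at least three.

## 1 Introduction

Gauss–Markov random fields **(GMRFs)** describe an image through interactions between nearby pixels, and multiresolution algorithms work with subsampled copies of that image. Much is known about passing from the fine model to the coarse one. Much less is known about how much of the fine model survives. We first review the work on this question and on related inverse problems.

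Lakshmanan and Derin [13] and Pérez and Heitz [15] showed that subsampling generally destroys the local Markov property. Krishnamachari and Chellappa [12] developed Markov approximations of the coarse field. They also studied homogeneous first and second order fields under one subsampling step, and found sign changes of the parameters that leave the coarse field unchanged. They left the retrieval of fine parameters from coarse ones as a problem for unsupervised segmentation. In that application the parameters change across the image, so the natural question concerns inhomogeneous fields.

This is an identifiability problem with hidden variables. Choi et al. [6] treated latent trees, and Anandkumar and Valluvan [1] treated locally tree-like graphs with correlation decay. Bresler, Mossel and Sly [4] allowed well separated hidden vertices, and Chandrasekaran, Parrilo and Willsky [5] allowed hidden effects of low rank. Barber et al. [2] gave a criterion for directed models with latent factors. These results do not cover a subsampled image. There the graph is full of short cycles, nearly every vertex is hidden, and most hidden vertices have no observed neighbor.

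The closest results concern resistor networks. Critical planar networks are determined by boundary measurements [7], [8]. On a cylinder, Lam and Pylyavskyy [14] found a transformation, the electrical R-matrix, which changes the conductances and preserves the measurements. These theories use planarity, which fails beyond the first order neighborhood.

In this paper we decide generic retrievability on large square tori for every standard neighborhood and every sampling lattice. The answer is that the *larger* models are the retrievable ones. From order three on, one pixel out of every $2^j\times2^j$ block determines all the site-dependent parameters, up to the unavoidable choice of scale at each discarded pixel. For orders one and two this fails already at $j=1$. The result is a uniqueness theorem for the exact coarse distribution, and we make no claim about numerical stability or sample size.

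Three ingredients come from earlier work. We use the relation between covariance ranks and disjoint paths of Sullivant, Talaska and Draisma [16]. The idea of attaching Floquet multipliers to the edges of a Newton polygon comes from the theory of periodic difference operators and dimers [11], [9]. Our first order counterexample is a Gaussian form of the transformation in [14].

Section 2 gives the model and the results. Section 3 studies the model equations on a band. Section 4 shows what the coarse covariance retains, and Section 5 retrieves the fine parameters from it. Section 6 constructs the counterexamples, and Section 7 is a summary.

## 2 Inhomogeneous GMRFs and Resolution Transformation

In this section we fix the notation and state the two theorems.

### 2.1 The Model

Let $\Omega=\mathbb Z^2/N\mathbb Z^2$. Let $\Delta=-\Delta$ be a convex lattice polygon containing $(1,0)$ and $(0,1)$, and let $\eta=\Delta\cap\mathbb Z^2$. The standard neighborhoods of orders $1,2,3,4,5,\dots$ are the sets $|r|^2\le 1,2,4,5,8,\dots$, and all have this form.

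An inhomogeneous GMRF is a zero mean Gaussian vector on $\Omega$ with covariance $\Sigma=K^{-1}$, where $K$ is positive definite and
$$K_{xy}=0\quad\text{unless } y-x\in\eta .$$
Its interpolation coefficients at $x$ are $-K_{x,x+r}/K_{xx}$, and its conditional variance is $1/K_{xx}$. A property holds for *generic* $K$ if it holds outside the zero set of a nonzero polynomial in the free entries. Paths always use steps in $\eta$.

We label each edge of $\Delta$ by its outward normal $\ell$, scaled to be a linear map of $\mathbb Z^2$ onto $\mathbb Z$. The edge has *height* $h(\ell)=\max_\Delta\ell$, contains $k(\ell)+1$ lattice points, and has a primitive direction vector $u(\ell)$.

### 2.2 Resolution Transformation

We retain the sites of a lattice $\Lambda$ with $N\mathbb Z^2\subset\Lambda\subset\mathbb Z^2$. Level $j$ of the usual pyramid is $\Lambda=2^j\mathbb Z^2$.

Call $K$ and $K'$ *equivalent* if $K'=DKD$, where $D$ is real, diagonal, invertible and equal to $1$ on $\Lambda$. This only rescales the discarded pixels, so it cannot be detected. The sign changes of [12] are of this kind. Call $K$ *retrievable* if every GMRF $K'$ with neighborhood $\eta$ and $\Sigma'_{\Lambda\Lambda}=\Sigma_{\Lambda\Lambda}$ is equivalent to $K$. No genericity is required of $K'$.

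**Theorem 1.** *Suppose that $\ell(\Lambda)=\mathbb Z$ for every edge of height one. There is $N_0=N_0(\eta,\Lambda)$ such that generic $K$ is retrievable whenever $N\ge N_0$ and $N\mathbb Z^2\subset\Lambda$.*

**Theorem 2.** *Let $\eta$ have order one or two, let $N\ge5$, and suppose that $\ell(\Lambda)\ne\mathbb Z$ for some edge. Then there is a nonempty open set of $K$ that are not retrievable.*

For orders one and two, all edges have height one. From order three on, $\eta$ contains $\pm(2,0)$ and $\pm(0,2)$, so no edge has height one. This gives the following classification for large $N$.

| Order | Generic $K$ is retrievable | $\Lambda=2^j\mathbb Z^2$, $j\ge1$ |
|---|---|---|
| 1 | iff $\Lambda$ meets every diagonal, in both directions | no |
| 2 | iff $\Lambda$ meets every row and column | no |
| 3 or more | for every $\Lambda$ | yes |

**Remarks:**

1. Density is not the obstruction. For a prime $p\ge5$, the lattice $x_1+2x_2\equiv0 \pmod p$ has density $1/p$ and works for every order.
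2. A lower bound on $N$ is needed. Level $j$ provides about $N^4/(2\cdot16^{j})$ covariances, while the number of unknowns is a multiple of $N^2$.
3. Exactly homogeneous fields form a set of measure zero, and Theorem 1 makes no assertion about them.

## 3 The Model Equations on a Band

We regard $K$ as a periodic matrix on $\mathbb Z^2$. This section applies more generally to any complex symmetric matrix on $\mathbb Z^2$ with neighborhood $\eta$ that is *regular*, meaning that $K_{x,x+v}\ne0$ for every site $x$ and every vertex $v$ of $\Delta$.

### 3.1 Half-Plane Filtrations

Let $V$ be the space of finitely supported complex functions on $\mathbb Z^2$, and let $V(U)$ consist of those supported in $U$. Put
$$U^\circ=\{x:x+\eta\subset U\},\qquad \partial U=U\setminus U^\circ .$$
A polygon is identified with its set of lattice points when convenient.

**Lemma 1.** *Let $K$ be regular and let $Q$ be a convex polygon.*

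*(a) For $0\neq\varphi\in V$ and every linear functional $\ell$,*
$$\max_{\operatorname{supp}K\varphi}\ell=\max_{\operatorname{supp}\varphi}\ell+\max_\Delta\ell .$$

*(b) $KV\cap V(Q)=KV(Q^\circ)$.*

*(c) $|\partial U|\ge|\partial Q|$ for every finite $U\supset Q$.*

**Proof:** Suppose first that $\ell$ is injective on $\mathbb Z^2$, and let $x$ and $v$ maximize it on $\operatorname{supp}\varphi$ and on $\Delta$. Then $(K\varphi)(x+v)=K_{x+v,x}\varphi(x)\neq0$. Continuity in $\ell$ gives (a), and (b) follows from (a). By (a) and (b), $K$ induces an injection $V(U^\circ)/V(Q^\circ)\to V(U)/V(Q)$. Comparing dimensions gives (c). ∎

Let $M=V/KV$, and write $\delta_y$ both for the unit mass at $y$ and for its class in $M$. This class is nonzero by (a). For an edge $\ell$ and an integer $c$, define
$$F^\ell_c=\operatorname{span}\{\delta_y:\ell(y)\le c\}\subset M,\qquad \mathrm{gr}^\ell_c=F^\ell_c/F^\ell_{c-1}.$$

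### 3.2 Band Spaces

Fix an edge $\ell$ and write $h,k,u$ for its data. *Line $j$* is the set $\{\ell=j\}$, and "left" and "right" refer to the direction $u$. Fix $a<b$. For a function $\psi$ on the lines $a<j\le b$, extended by zero, let $T\psi$ be the restriction of $K\psi$ to the lines $a-h<j\le b-h$.

Line $j-h$ of $T\psi$ involves only the lines $\le j$ of $\psi$. It involves line $j$ through a recurrence of order $k$ whose extreme coefficients are nonzero. Equations in $T$ can therefore be solved line by line.

In particular, the *band space* $S=\ker T$ has dimension $k(b-a)$. Let $S_{\ge j}$ consist of the solutions vanishing below line $j$. The quotient $S_j=S_{\ge j}/S_{\ge j+1}$ is the solution space of the recurrence on line $j$. Evaluations at $k$ consecutive sites of that line form a basis of $S_j^*$.

For finitely supported $g$, the equation $T\psi=g$ has a unique solution vanishing far to the left and a unique solution vanishing far to the right. Let $Jg\in S$ be their difference. Then $Jg=0$ exactly when $g=T\psi$ for a finitely supported $\psi$. Cutting off the left half of a solution shows that $J$ maps the sources on lines $\ge j-h$ onto $S_{\ge j}$. For $x$ on line $j-h$, the vectors $J\delta_x$ thus span $S_j$. Each is nonzero in $S_j$, since a nonzero finitely supported sequence violates the recurrence in at least two places.

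Define
$$B^{\ell}=F^\ell_b/F^\ell_a,\qquad B^{-\ell}=F^{-\ell}_{h-a-1}/F^{-\ell}_{h-b-1}.$$
By Lemma 1(a) and the symmetry of $K$, these are the cokernels of $T^{\mathsf T}$ and of $T$, respectively, on finitely supported functions. Evaluation and $J$ now give
$$B^\ell\cong S^*,\qquad B^{-\ell}\cong S,\qquad \mathrm{gr}^\ell_j\cong S_j^*,\qquad \mathrm{gr}^{-\ell}_{h-j}\cong S_j. \tag{1}$$
If $K$ is $N$-periodic, translation by $Nu$ acts on all these spaces, compatibly with (1). We call it the *monodromy*. The shift by $h$ in (1) will account for the difference between low and high orders.

### 3.3 Transfer Matrices

Let $K^0$ be regular and homogeneous, with band space $S$. Let $P\subset GL(S)$ be the group preserving every $S_{\ge j}$.

Suppose a regular $K$ differs from $K^0$ in finitely many entries. A band solution for $K$ agrees with some $\psi\in S$ to the left of the perturbation, and with $g\psi$ to its right, apart from bounded margins. This defines the *transfer matrix* $g\in P$, which depends rationally on the perturbation.

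**Lemma 2.** *There is a finite box such that the transfer matrices of perturbations within it are Zariski dense in $P$. The same holds for every translate of the box along $u$.*

**Proof:** The closures obtained from growing boxes are irreducible and increasing, so they stabilize at a closed set $H\subset P$. Translation along $u$ permutes the perturbations, so every translate of a sufficiently large box also gives $H$. Distant perturbations have transfer matrices that multiply, so $HH\subset H$. A closed submonoid of an algebraic group is a subgroup. Let $\mathfrak h$ be the Lie algebra of $H$.

Differentiating with respect to $K_{xy}=K_{yx}$ shows that $\mathfrak h$ contains
$$\psi\mapsto\psi(y)J\delta_x+\psi(x)J\delta_y, \tag{2}$$
where a term is omitted if its indices lie outside the range of $T$. Let $\mathfrak n^e$ be the space of maps sending each $S_{\ge j}$ into $S_{\ge j+e}$. The two terms of (2) lie in $\mathfrak n^{h-\ell(y-x)}$ and $\mathfrak n^{h+\ell(y-x)}$.

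First take $y$ on line $j$ and $y-x$ on the edge. For fixed $x$, the evaluations at these $y$ span $S_j^*$. As $x$ varies, the $J\delta_x$ span $S_j$. Hence $\mathfrak h$ maps onto $\mathfrak n^0/\mathfrak n^1=\bigoplus_j\operatorname{End}S_j$.

Next, some $r\in\eta$ has $\ell(r)=h-1$. Indeed, take a point of $\eta$ off the edge with $\ell$ maximal. With a primitive segment of the edge it spans a triangle containing no other lattice point, which has area $1/2$ by Pick's formula. If $h=1$ we choose $r=0$.

With $y-x=r$ and $y$ on line $j<b$, the map (2) lies in $\mathfrak n^1$. Its class in
$$\mathfrak n^1/\mathfrak n^2=\bigoplus_j\operatorname{Hom}(S_j,S_{j+1})$$
is a nonzero element of the $j$th summand. Each summand is irreducible under $\bigoplus_j\operatorname{End}S_j$, so $\mathfrak h\cap\mathfrak n^1$ maps onto $\mathfrak n^1/\mathfrak n^2$. Since $\mathfrak n^1$ is nilpotent and $[\mathfrak n^1,\mathfrak n^1]=\mathfrak n^2$, we get $\mathfrak h\supset\mathfrak n^1$. Thus $\mathfrak h=\mathfrak n^0$ and $H=P$. ∎

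## 4 Information Retained at the Lower Resolution

In this section we show that the coarse covariance generically determines $M$, together with the spaces $F_c^\ell$ for $c\in\ell(\Lambda)$. Here $\Lambda$ is arbitrary. All constants depend only on $\eta$ and $\Lambda$.

### 4.1 Disjoint Paths

A *$\Lambda$-polygon* is a polygon $\{x:\ell(x)\le c_\ell\text{ for all edges }\ell\}$ with every $c_\ell\in\ell(\Lambda)$, having one side for each $\ell$. Side lengths are linear functions of the $c_\ell$. Rounding arbitrary levels to $\ell(\Lambda)$ therefore changes them by a bounded amount.

**Lemma 3.** *If all sides of a $\Lambda$-polygon $Q$ are sufficiently long, then $Q$ contains $|\partial Q|$ disjoint paths from $\partial Q$ to $\Lambda$.*

**Proof:** To *match* a set of sites into $U$ means to assign to them distinct elements of $U$, each site $y$ receiving an element of $y+\eta$. We will match $Q\setminus\Lambda$ into $Q^\circ$.

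*Step 1: moving one side.* Let $Q_1\subset Q_2$ be $\Lambda$-polygons with long sides that differ only in one level $c_\ell$, which takes consecutive values $a<b$ of $\ell(\Lambda)$. We claim that $(Q_2\setminus Q_1)\setminus\Lambda$ can be matched into $Q_2^\circ\setminus Q_1^\circ$.

For any regular $K$, consider the functions on $Q_2$ that vanish on $Q_1$ and satisfy $K\psi=0$ on $Q_2^\circ\setminus Q_1^\circ$. For $a<j\le b$, the polygon $Q_2\cap\{\ell\le j\}$ has longer sides than $\Delta$, so $\Delta$ is a Minkowski summand of it. Hence any $k+1$ consecutive sites of line $j$ in $Q_2$ form the edge of a translate of $\Delta$ inside $Q_2$. Each line therefore contributes at most $k$ free values. The band space restricts injectively to these functions, so by dimension they are exactly the restrictions of band solutions.

Now choose $K$ by perturbing a homogeneous $K^0$ in $k(b-a)$ well separated boxes along the band. After each box choose a site of $\Lambda\cap Q_2$ on line $b$, away from all the boxes. There is room because the side is long.

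Every nonzero $P$-invariant subspace of $S$ contains $S_{\ge b}$, on which evaluation at a site of line $b$ is nonzero. By Lemma 2, each perturbation can thus be chosen so that vanishing at the next chosen site lowers the dimension of the remaining solution space, until that dimension is zero.

For this $K$, the submatrix with rows $Q_2^\circ\setminus Q_1^\circ$ and columns $(Q_2\setminus Q_1)\setminus\Lambda$ has full column rank. A nonzero term of a nonzero maximal minor is the required matching.

*Step 2: removing a core.* Fix a $\Lambda$-polygon with sufficiently long sides, and call its translates by $\Lambda$ *cores*. Given a core $Q_0\subset Q$, interpolate linearly between the levels of $Q_0$ and $Q$, and round down. Moving one side at a time gives a chain of polygons to which Step 1 applies. The resulting matchings have disjoint ranges, so $(Q\setminus Q_0)\setminus\Lambda$ can be matched into $Q^\circ$.

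*Step 3: Hall's condition.* Let $E\subset Q\setminus\Lambda$. We need $|(E+\eta)\cap Q^\circ|\ge|E|$. If $E$ misses some core in $Q$, this follows from Step 2.

Otherwise, pack $Q^\circ$ with disjoint squares of a fixed size, each containing a core and a point of $\Lambda$. When the sides of $Q$ are long enough, its ratio of area to perimeter is large, and there are more than $|\partial Q|$ squares. Each square meets both $E$ and its complement, so it contains a point of $(E+\eta)\setminus E$. Therefore
$$|(E+\eta)\cap Q^\circ|\ge|E\cap Q^\circ|+|\partial Q|\ge|E|.$$

Hall's theorem gives a matching $\mu:Q\setminus\Lambda\to Q^\circ$. From each point of $\partial Q$, iterate $\mu$ until $\Lambda$ is reached. Since $\mu$ is injective and takes no value in $\partial Q$, these paths are disjoint and cannot cycle. ∎

We call the polygons covered by Lemma 3 *large*.

### 4.2 Local Relations

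**Lemma 4.** *Fix $R$. Let $N$ be sufficiently large and $K$ generic, and let $K'$ be any GMRF with neighborhood $\eta$ and $\Sigma'_{\Lambda\Lambda}=\Sigma_{\Lambda\Lambda}$. Every large $\Lambda$-polygon $Q$ of diameter at most $R$ satisfies*
$$V(Q)=V(\Lambda\cap Q)+KV(Q^\circ)=V(\Lambda\cap Q)+K'V(Q^\circ), \tag{3}$$
$$V(\Lambda\cap Q)\cap KV(Q^\circ)=V(\Lambda\cap Q)\cap K'V(Q^\circ). \tag{4}$$

**Proof:** Put $m=|\partial Q|$ and $\rho=\max_{r\in\eta}\|r\|_\infty$. Choose a large $\Lambda$-polygon $\tilde Q$ that is disjoint from $Q$ and meets at least $m$ columns. Choose a square $W$ containing $\tilde Q$ and all sites within sup-norm distance $(m+1)\rho$ of $Q$. For large $N$, this square embeds in $\Omega$.

Let $C\subset W$ have fewer than $m$ points. The rows and columns of $W$ that avoid $C$ lie in one component of $W\setminus C$, and this component meets $\tilde Q$. Every other component occupies fewer than $m$ rows and fewer than $m$ columns, so its sup-norm diameter is at most $m\rho$. Suppose $C$ separated $Q$ from $\tilde Q$, and let $U$ be the union of $C$ and the components meeting $Q$. Then $U\supset Q$ and $\partial U\subset C$, contrary to Lemma 1(c).

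By Menger's theorem, there are $m$ disjoint paths from $\partial Q$ to $\partial\tilde Q$ that meet the two polygons only at their ends. Lemma 3 extends them to $m$ disjoint paths from $\Lambda\cap Q$ to $A=\Lambda\cap\tilde Q$.

It follows, as in [16], that generically
$$\operatorname{rank}\Sigma_{A,\Lambda\cap Q}\ge m. \tag{5}$$
To see this, take $K$ equal to the identity plus small nonzero couplings along the paths. The covariance matrix between their two sets of endpoints is diagonal and invertible, so the corresponding minor is a nonzero rational function of $K$. There are only finitely many $Q$ on the torus to consider.

The map $f\mapsto\Sigma_{A,Q}f$ on $V(Q)$ annihilates $KV(Q^\circ)$, which has codimension $m$. By (5), this subspace is its whole kernel, and $V(\Lambda\cap Q)$ maps onto its image. Inequality (5) involves only retained pixels, so the same conclusions hold for $K'$. This proves (3). Both sides of (4) are the kernel of $\Sigma_{A,\Lambda\cap Q}$. ∎

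### 4.3 The Induced Isomorphism

Primes denote objects attached to $K'$.

**Lemma 5.** *Let $N$ be sufficiently large, $K$ generic, and $K'$ as in Lemma 4. Then $K'$ is regular, and there is an isomorphism $\Phi:M\to M'$ with the following properties.*

*(a) $\Phi\delta_y=\delta_y$ for $y\in\Lambda$, and $\Phi$ commutes with translations by $N\mathbb Z^2$.*

*(b) $\Phi F^\ell_c=F'^{\ell}_c$ for $c\in\ell(\Lambda)$.*

*(c) Each $\Phi^{-1}\delta_s$ has a representative supported within a constant distance of $s$.*

**Proof:** All the polygons used below have bounded diameter, so Lemma 4 applies to them.

Fix a site $y$ and a vertex $v$ of $\Delta$ with adjacent edges $\ell_1,\ell_2$. For a large constant $t$, round up the levels of $y+t(\Delta-v)$ to obtain a $\Lambda$-polygon $Q$. Obtain $Q_i$ from $Q$ by lowering the level of $\ell_i$ by one step of $\ell_i(\Lambda)$. The corner cell $\Gamma=Q\setminus(Q_1\cup Q_2)$ contains $y$.

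The points $x\in Q^\circ$ for which $x+\eta$ meets $\Gamma$ are exactly those of $\Gamma-v$. When ordered by $\ell_1+\ell_2$, the matrix $K_{\Gamma,\Gamma-v}$ is triangular with diagonal entries $K_{z,z-v}$. These entries are therefore all nonzero if and only if
$$V(Q)=V(Q_1\cup Q_2)+KV(Q^\circ). \tag{6}$$
This holds for generic $K$. By (3) for $Q_1$ and $Q_2$, each element of $V(\Lambda\cap Q)$ is then congruent modulo $KV(Q^\circ)$ to an element of $V(\Lambda\cap(Q_1\cup Q_2))$. By (4), the same congruence holds modulo $K'V(Q^\circ)$. Now (3) gives (6) for $K'$. Hence $K'_{y,y-v}\ne0$, and $K'$ is regular.

For each $y$, use (3) in a bounded polygon containing $y$ to choose $f_y\in V(\Lambda)$ with $f_y\equiv\delta_y$ modulo $KV$. Take $f_y=\delta_y$ for $y\in\Lambda$. Each sum $\sum_yK_{xy}f_y$ lies in the left side of (4) for a larger bounded polygon, so it lies in $K'V$. Thus $\delta_y\mapsto f_y$ defines a map $\Phi:M\to M'$.

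The same construction gives a map $M'\to M$. Both maps fix the $\delta_y$ with $y\in\Lambda$, and these span $M$ and $M'$. The maps are therefore mutually inverse, and (a) and (c) follow.

Finally, let $\ell(y)\le c\in\ell(\Lambda)$. Place $y$ at the midpoint of the side $\ell$ of a translate of $t\Delta$, and round up the levels. This gives a large $\Lambda$-polygon that contains $y$ and lies in $\{\ell\le c\}$. By (3), both $F_c^\ell$ and $F'^\ell_c$ are spanned by the sites of $\Lambda$ in this half-plane. This proves (b). ∎

## 5 Retrieval of the Fine Resolution Parameters

It remains to deal with the lines that contain no retained pixel. We first make a computation for one homogeneous matrix, and then pass to generic $K$ by means of Lemma 2.

### 5.1 A Homogeneous Matrix

We use the following standard fact about Newton polygons [10]. Let $p$ be a Laurent polynomial with Newton polygon $\Delta$. Suppose that $p$ and its gradient have no common zero in $(\mathbb C^*)^2$, and that its edge polynomials have simple roots. Then the curve $p=0$ has a smooth connected completion, whose genus is the number of interior lattice points of $\Delta$. Each edge $\ell$ contributes $k(\ell)$ points at infinity. At these points $z^y$ has a pole of order $\ell(y)$, and $z^{u(\ell)}$ takes distinct nonzero values.

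**Lemma 6.** *There is a regular homogeneous $K^0$ such that:*

*(a) $\bigcap_\ell F_0^\ell=\mathbb C\delta_0$.*

*(b) For each edge $\ell$, the map $F_1^\ell\cap\bigcap_{\ell'\ne\ell}F_0^{\ell'}\to\mathrm{gr}_1^\ell$ is not onto.*

**Proof:** Take $p=\sum_{r\in\eta}c_rz^r$ with $c_r=c_{-r}$. Generic edge coefficients give simple roots, and a generic constant term gives smoothness. Put $K^0_{xy}=c_{y-x}$. Then $M$ is the coordinate ring of the curve $p=0$, with $\delta_y=z^y$.

A function in every $F_0^\ell$ has no poles and is constant, which gives (a). By interpolation in $z^{u(\ell)}$, some element of $F_1^\ell$ has a pole at exactly one of the points belonging to $\ell$. If its class were in the image of the map in (b), there would be a rational function whose only pole is simple. The genus would then be zero, whereas $0$ is an interior point of $\Delta$. ∎

### 5.2 Rigidity of the Filtrations

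**Lemma 7.** *Fix a positive integer $R$. For $N$ sufficiently large and generic $K$, the following holds at every site $s$. For each edge $\ell$, let $G^\ell\subset M$ be a subspace invariant under translation by $Nu(\ell)$, with*
$$F^\ell_{\ell(s)-R}\subset G^\ell\subset F^\ell_{\ell(s)+R},\qquad \dim G^\ell/F^\ell_{\ell(s)-R}=k(\ell)R .$$
*Assume that $G^\ell=F^\ell_{\ell(s)}$ whenever $h(\ell)=1$. Then every element of $\bigcap_\ell G^\ell$ with a representative supported within distance $R$ of $s$ is a multiple of $\delta_s$.*

**Proof:** It is enough to treat $s=0$. Let $Q=[-R,R]^2$ and $M_Q=V(Q)/KV(Q^\circ)\subset M$.

For each pair $\pm\ell$, choose a band as in Section 3.2 with $-a$ and $b$ large compared with $R$. We then have natural maps $\pi_\ell:M_Q\to B^\ell$ for all edges, and may regard $G^\ell$ as a subspace of $B^\ell$. Let $G_0^\ell$ be the image of $F_0^\ell$.

The tuples $G=(G^\ell)$ with $\dim G^\ell=\dim G_0^\ell$, and with $G^\ell=G_0^\ell$ at height one, form a product $\mathcal X$ of Grassmannians. Define
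$$I(G)=\{f\in M_Q:\pi_\ell f\in G^\ell\text{ for all }\ell\}.$$
It suffices to show that generic $K$ has these three properties:

1. Each monodromy has distinct eigenvalues.
2. $I(G_0)=\mathbb C\delta_0$.
3. $I(G)=0$ for every monodromy-invariant $G\in\mathcal X$ other than $G_0$.

*Step 1: the properties are open.* Over the irreducible variety of regular complex $N$-periodic matrices, the spaces $M_Q$ and $B^\ell$ form vector bundles. The maps $\pi_\ell$ and the monodromies are algebraic. Where property 1 holds, the invariant tuples form a finite unramified cover, in which $G_0$ is a component. The function $\dim I(G)$ is upper semicontinuous on this cover. The three properties therefore define a Zariski open set, and we need only one complex matrix in it.

*Step 2: orbits for the homogeneous matrix.* Take $K^0$ from Lemma 6. Let $\mathcal P$ be the product of the groups $P$, one for each pair $\pm\ell$. It acts on $\mathcal X$ through (1). Let $Z=\{G:I(G)\ne0\}$, a closed set. We claim that $Z$ contains no $\mathcal P$-orbit other than $\{G_0\}$.

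Suppose it does, and let $Y\subset Z$ be the closure of that orbit. A Borel subgroup of $\mathcal P$ fixes only the point $G_0$ of $\mathcal X$. A connected solvable group acting on a projective variety has a fixed point [3], so $G_0\in Y$. Since $Y$ is irreducible and is not a point, its Zariski tangent space at $G_0$ is a nonzero $\mathcal P$-submodule of
$$\bigoplus_{h(\ell)\ge2}\operatorname{Hom}(G_0^\ell,\,B^\ell/G_0^\ell).$$
This submodule contains a nonzero vector fixed by the unipotent radical of $\mathcal P$. In the whole sum, the fixed vectors form the subspace
$$\bigoplus_{h(\ell)\ge2}\operatorname{Hom}(\mathrm{gr}_0^\ell,\mathrm{gr}_1^\ell). \tag{7}$$
By (1), the summands of (7) for $\ell$ and $-\ell$ are
$$S_0\otimes S_1^*\qquad\text{and}\qquad S_{h-1}\otimes S_h^* .$$
These are irreducible representations of $\prod_jGL(S_j)$, and they are not isomorphic because $h\ge2$. This is the only place where the height is used. Summands from different pairs are acted on by different factors of $\mathcal P$. Thus (7) is a sum of pairwise nonisomorphic irreducible modules, and the tangent space of $Y$ contains one entire summand, say the one for $\ell$.

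By Lemma 6(a), $I(G_0)=\mathbb C\delta_0$. For $G\in Y$ near $G_0$, the space $I(G)$ is therefore a line. By Cramer's rule it is spanned by an algebraic function $f(G)$ with $f(G_0)=\delta_0$.

Differentiate the conditions $\pi_{\ell'}f(G)\in G^{\ell'}$ in a direction $\theta\in\operatorname{Hom}(\mathrm{gr}_0^\ell,\mathrm{gr}_1^\ell)$. The derivative of $f$ lies in $F_0^{\ell'}$ for $\ell'\ne\ell$. It also lies in $F_1^\ell$, with class $\theta(\delta_0)$ in $\mathrm{gr}_1^\ell$. Since $\delta_0\ne0$ in $\mathrm{gr}_0^\ell$, every class arises in this way. This contradicts Lemma 6(b) and proves the claim.

*Step 3: generic monodromy.* Choose bases adapted to the filtrations. A generic element of $\mathcal P$ has the form $gtg^{-1}$, where $g\in\mathcal P$ and $t$ is diagonal with distinct eigenvalues in each factor. Its fixed points in $\mathcal X$ are the $gG$, where $G$ runs over the finitely many tuples of coordinate subspaces. For each such $G\ne G_0$, Step 2 shows that $gG\notin Z$ for generic $g$. Hence a generic element of $\mathcal P$ has no fixed point in $Z$ except $G_0$.

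*Step 4: an example.* On each band place a box as in Lemma 2, far from $Q$ and from the other bands. Perturb $K^0$ in these boxes and repeat the perturbation $N$-periodically. For large $N$, each band meets only the translates of its own box by multiples of $Nu$.

Identify band solutions with those of $K^0$ by their values near $0$. Then $M_Q$, the maps $\pi_\ell$ and the set $Z$ are those of $K^0$. Each monodromy is the transfer matrix of the box, multiplied by the fixed element of $P$ given by the shift $Nu$. By Lemma 2, the tuples of monodromies so obtained are dense in $\mathcal P$. By Step 3, one of these matrices has properties 1–3. ∎

### 5.3 Proof of Theorem 1

Let $K$ be generic, let $K'$ have the same coarse covariance, and take $\Phi$ from Lemma 5. Choose $R$ larger than the constant in Lemma 5(c) and than all the indices $[\mathbb Z:\ell(\Lambda)]$. For a site $s$, put
$$G^\ell=\Phi^{-1}F'^{\ell}_{\ell(s)} .$$

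These spaces satisfy the hypotheses of Lemma 7. Invariance follows from Lemma 5(a), and the inclusions follow from Lemma 5(b). The dimensions are correct because $K'$ is regular, so that each of its graded pieces has dimension $k(\ell)$. At height one, the assumption $\ell(\Lambda)=\mathbb Z$ and Lemma 5(b) give $G^\ell=F^\ell_{\ell(s)}$.

The nonzero element $\Phi^{-1}\delta_s$ lies in every $G^\ell$. Lemma 7 therefore gives
$$\Phi\delta_s=d_s\delta_s,\qquad d_s\ne0 .$$
The $d_s$ are $N$-periodic and equal $1$ on $\Lambda$. They are real, since $\Phi$ commutes with complex conjugation.

Apply $\Phi$ to the relation $\sum_yK_{xy}\delta_y=0$. The function $\sum_yK_{xy}d_y\delta_y$ lies in $K'V$ and is supported in $x+\eta$. By Lemma 1(b) it is a multiple of $K'\delta_x$, so
$$K'_{xy}=c_xK_{xy}d_y$$
for some $c_x\ne0$. Generic $K$ has nonzero nearest neighbor entries, so symmetry forces $c_x/d_x$ to be a constant $\kappa$. Hence $K'=\kappa DKD$ with $D=\operatorname{diag}(d_s)$. Comparing the variances of one retained pixel gives $\kappa=1$. ∎

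## 6 Inequivalent Parameters with the Same Coarse Distribution

In this section we prove Theorem 2. Since $\ell(\Lambda)\ne\mathbb Z$, some closed line of the torus parallel to an edge contains no retained pixel. Denote the variables on it by $w_i$, $i\in\mathbb Z/N\mathbb Z$. We change $K$ while preserving the joint distribution of all the other pixels.

The construction uses one identity. Suppose a positive definite quadratic form is
$$\sum_i\big[m_iw_i^2+2w_i(L_i+L_i')\big]+q, \tag{8}$$
where the linear forms $L_i,L_i'$ and the quadratic form $q$ do not involve $w$. Given $\tau_i>0$, replace $L_i+L_i'$ by $\tau_i^{1/2}L_i+\tau_i^{-1/2}L_i'$, and add to $q$ the form
$$\sum_i\Big[(\tau_i-1)\frac{L_i^2}{m_i}+(\tau_{i-1}^{-1}-1)\frac{(L'_{i-1})^2}{m_{i-1}}\Big]. \tag{9}$$
Integrating out $w$ gives $q-\sum_i(L_i+L_i')^2/m_i$ both before and after the change. The new form is therefore positive definite and has the same marginal. It remains to choose $\tau$ so that the neighborhood is respected.

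**Case 1: First order GMRF**

After a reflection, the missed line has direction $(1,-1)$. Let $a_i$ and $b_i$ be the pixels at offsets $(-1,0)$ and $(0,1)$ from $w_i$. The neighbors of $w_i$ are then $a_i,b_i,a_{i+1},b_{i+1}$, and the form of $K$ is (8) with
$$L_i=\alpha_ia_i+\beta_ib_i,\qquad L_i'=\alpha_i'a_{i+1}+\beta_i'b_{i+1}. \tag{10}$$
The only forbidden monomials in (9) are the $a_ib_i$. Their coefficients vanish exactly when
$$\tau_i-1=\rho_i(1-\tau_{i-1}^{-1}),\qquad \rho_i=\frac{\alpha'_{i-1}\beta'_{i-1}m_i}{\alpha_i\beta_im_{i-1}}. \tag{11}$$

As a base point, take $q$ to be the sum of squares of the other pixels, and
$$m_i=1,\qquad \alpha_i=\beta_i=c,\qquad \alpha_i'=\beta_i'=2c,$$
with $c>0$ small. Then $\rho_i=4$, and $\tau_i=4$ solves (11). The Jacobian in $\tau$ is the identity minus one quarter of a cyclic shift, so it is invertible. The solution therefore persists for all $K$ near the base point.

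The product $\prod_i\alpha_i/\alpha_i'$ is invariant under equivalence. Our transformation multiplies it by $\prod_i\tau_i>1$, so the two fields are inequivalent.

**Case 2: Second order GMRF**

We may assume that the missed line is a row. Let $A_i$ and $B_i$ be the pixels above and below $w_i$, and put
$$a_i=A_{i-1}+\lambda_iA_i,\qquad b_i=B_{i-1}+\mu_iB_i .$$
Use (8) and (10) with the same base point and $\lambda_i=\mu_i=1$. The couplings of $w_i$ to $A_{i-1},A_i,A_{i+1}$ are
$$\alpha_i,\qquad \alpha_i\lambda_i+\alpha_i',\qquad \alpha_i'\lambda_{i+1}.$$
At the base point, a first order variation preserving all of them satisfies $\dot\alpha_i=0$, $\dot\alpha'_i=-c\dot\lambda_i$ and $\dot\lambda_{i+1}=\dot\lambda_i/2$. It vanishes by periodicity. Thus all nearby couplings to the row above are represented, and the same holds for the row below.

To include couplings along the row, introduce auxiliary variables $z_i$. Add $\sum_iz_i^2$ to $q$, add $\epsilon_iz_i$ to $L_i$, and add $\epsilon_i'z_{i+1}$ to $L_i'$. Integrating out $z$ contributes
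$$-\sum_i(\epsilon_iw_i+\epsilon'_{i-1}w_{i-1})^2 .$$
Every second order $K$ near the base point therefore arises from such a form, with $\epsilon$ and $\epsilon'$ small.

Apply the transformation to this enlarged form, and then integrate out $z$. Each $z_i$ interacts only with $w_{i-1},w_i,a_i,b_i$. Among the products of these four quantities, only $a_ib_i$ violates the second order neighborhood. We again have $N$ equations for $\tau$, and they reduce to (11) at $\epsilon=\epsilon'=0$. The implicit function theorem gives a solution near $\tau_i=4$.

The product $\prod_iK_{w_iA_{i-1}}/K_{w_iA_{i+1}}$ is invariant under equivalence, and the transformation multiplies it by a number close to $4^N$. The two fields are inequivalent, which proves Theorem 2. ∎

## 7 Summary

We have determined when a generic inhomogeneous GMRF with a standard neighborhood on a large square torus can be retrieved from a sublattice, up to rescaling of the discarded pixels. From order three on, it can be retrieved from every sublattice, and in particular from any fixed level of the dyadic pyramid. For orders one and two, it can be retrieved exactly when no line parallel to an edge of the neighborhood is discarded entirely.

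Several questions remain before this can be used for segmentation. The proof gives no useful value of $N_0$ and no error bounds for estimated covariances. It does not cover fields assembled from finitely many homogeneous textures, which are not generic. It also uses the toroidal boundary through the monodromy, so other boundary conditions need a separate argument.
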